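# Source Localization in Arbitrary Networks: A Few Random Shortcuts Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** The source localization problem asks for the node at which a diffusion started, given one snapshot of the infected nodes. Recovery guarantees are known mainly for trees and for the Erdős–Rényi (ER) random graph, and none can hold on every network. This paper shows that one does hold on every network after a slight random perturbation. Take any graph on $n$ nodes, add random edges (shortcuts), and run the independent cascade (IC) model, with at least $K$ live shortcuts per node on average. We propose the Smallest Ball (SB) algorithm, which returns the center of the ball with the fewest nodes that covers the snapshot. SB is not told the observation time, the infection probabilities, or which edges are shortcuts. We prove the following. (i) If $K\to\infty$, however slowly, SB finds the source with high probability as long as at most $n^{1-(1+\epsilon)/K}$ nodes are within its reach. No algorithm has this guarantee at $n^{1-(1-\epsilon)/K}$. (ii) If $K\ge100\log n$ and the infection probabilities are bounded below, every perturbed network has a threshold at its typical distance $T$. SB succeeds until time $T-5$, and all algorithms fail after time $(1+o(1))T+9$. (iii) If the original graph has minimum degree $d\to\infty$, then $\omega(n/d)$ shortcuts suffice to locate the source within two hops, and this order is optimal. In contrast, the Jordan infection center can fail at time $\frac34T$.

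## I. Introduction

A rumor, a disease or a piece of malware starts at one node of a network and spreads along the edges. Some time later, an observer sees which nodes have been infected and must name the origin. The mathematical study of this problem began with Shah and Zaman [1], and most of its theory concerns trees.

Zhu and Ying [2] went beyond trees. For the IC model on the ER random graph with average degree $\mu>3\log n$, they proved that their Short-Fat Tree (SFT) algorithm finds the source until about $\frac23t_u$, where $t_u\approx\log n/\log\mu$. Under a slightly stronger degree condition, they also proved that every algorithm fails after $t_u$.

Real networks have communities, geometry, dense clusters and hubs, and the ER graph has none of these. One would like a guarantee that assumes nothing about such structure. Taken literally this is impossible, because two nodes with the same neighbors may produce the same snapshot. We show that all obstructions are fragile. We start from an *arbitrary* base graph and add a sparse ER graph, whose edges we call *shortcuts*. They model chance contacts and may be a vanishing fraction of all edges. The results are as follows.

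1. **Exact localization.** Suppose that a node has on average at least $K$ live shortcuts, where $K$ is a large constant or grows with $n$. On every base graph, SB finds the source with probability at least $1-e^{-cK}-o(1)$, at all times $t$ for which the radius-$t$ ball around the source has at most $n^{1-(1+\epsilon)/K}$ nodes.
2. **A matching converse.** No algorithm has this guarantee with $1-\epsilon$ in place of $1+\epsilon$.
3. **A threshold on each network.** With logarithmically many shortcuts per node and infection probabilities bounded below, the transition from possible to impossible occurs at the typical distance of the network, whatever the base graph is.
4. **Very few shortcuts.** On a base graph of minimum degree $d$, a large constant times $n/d$ shortcuts suffice to come within two hops of the source with probability close to one.
5. **Comparison with SFT.** On a network with hubs, SFT fails from three quarters of the typical distance onward, while SB still succeeds.

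The empty base graph gives the setting of [2], and there the gap between $\frac23t_u$ and $t_u$ closes as a special case. We know of no earlier guarantee of exact localization that allows an arbitrary base graph.

### A. Related Work

Rumor centrality [1] and the Jordan infection center [3], [4] are the standard estimators on trees. The ER analysis of [2], which is the closest earlier work, was extended in [5] to several sources and partial snapshots. Phase transitions for the IC model on trees, when only the newly infected nodes are seen, were found in [6], which asks for results on networks with cycles. On general networks, message passing [7] and graph neural networks [8] perform well empirically. The confidence sets of [9] are valid on any network but need not be small. A recent survey is [10].

Our model is a smoothed analysis in the sense of Spielman and Teng [11]. Adding random edges to a fixed graph underlies small-world models [12] and the theory of randomly perturbed graphs [13], [14]. The result nearest in spirit is that of Anastos, Kwan and Moore [15], who show that such a perturbation makes graph isomorphism easy. Like them, we work inside a core of the random edges. In [16], the root of a random recursive tree is found in spite of added ER edges. There the random edges are noise, while here they carry the signal.

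Balls of minimum *radius* were used in [17] to test whether an epidemic is present. Preferring the consistent hypothesis with the fewest elements is the size principle of concept learning [18].

Section II gives the model and the algorithm, and Section III states the main results. Section IV compares SB with SFT. The proofs are in the appendices.

## II. Model and Algorithm

### A. Model

Let $g_0$ be any undirected graph on a set $\mathcal V$ of $n$ nodes, called the *base graph*. Let $R$ be an ER graph on $\mathcal V$ with wiring probability $p$, and put $\mu=np$. The edges of $R$ are the *shortcuts*, and the network is $g=g_0\cup R$. We write $\mathrm{dist}(u,v)$ for the distance in $g$, and $B_r(v)$ for the set of nodes within distance $r$ of $v$.

Each edge $e$ of $g$ has an infection probability $q_e$, which may depend on $R$. We assume that $q_e\ge q$ for every shortcut. Unless stated otherwise, the other probabilities are arbitrary and may be zero. Put
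$$K=q\mu .$$

We use the live-edge form of the IC model [19]. Every pair $e$ of nodes has an independent variable $\xi_e$, uniform on $[0,1]$. An edge is *live* if $\xi_e\le q_e$. The source $s$ is uniform on $\mathcal V$ and independent of everything else. The infected set $\mathcal I_t$ at time $t$ consists of the nodes joined to $s$ by a live path of length at most $t$. In particular, $\mathcal I_t\subseteq B_t(s)$.

Call an edge *strong* if $\xi_e\le q$. The strong shortcuts are live, and they form an ER graph with wiring probability $K/n$.

The observer sees only $g$ and $\mathcal I=\mathcal I_t$. The base graph and the parameters may depend on $n$. Logarithms are natural, and "w.h.p." means with probability tending to one as $n\to\infty$. The error terms in our guarantees are uniform over base graphs.

### B. The Smallest Ball Algorithm

Define the *covering radius* and the *covering volume* of a node $v$ by
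$$r(v)=\max_{u\in\mathcal I}\mathrm{dist}(v,u),\qquad \mathrm{vol}(v)=|B_{r(v)}(v)| .$$
Both are measured in the whole network, so the volume counts healthy nodes too.

> **Algorithm 1 (SB).** Input: $g$ and $\mathcal I$.
>
> 1. For each $v\in\mathcal I$, compute $r(v)$ and $\mathrm{vol}(v)$ by breadth-first search (BFS) in $g$.
> 2. Among the nodes of minimum $\mathrm{vol}(v)$, return one of minimum $r(v)$.

The running time is $O(|\mathcal I|(n+|\mathcal E(g)|))$, where $\mathcal E(g)$ is the edge set.

A Jordan center minimizes a radius. A hub has a small radius wherever the diffusion started, so this is weak evidence. The volume charges the hub for all the healthy nodes in its ball.

For very sparse perturbations we use a variant with a parameter $\delta\in(0,1)$.

> **Algorithm 2 (capped SB).** Among the nodes $v\in\mathcal I$ with $|B_{r(v)+2}(v)|\le n^{1-\delta}$, return one of minimum $r(v)$.

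## III. Main Results

### A. Main Result 1 (Exact Localization on Every Base Graph)

**Theorem 1.** *For every $\epsilon\in(0,1)$ there are constants $K_0,c>0$ with the following property. Let $g_0$ be any graph and let $K\ge K_0$. With probability at least $1-e^{-cK}-o(1)$, SB returns $s$ at every time $t$ such that*
$$|B_t(s)|\le M:=n^{1-(1+\epsilon)/K}. \tag{1}$$

If $K\to\infty$, then $M=n^{1-o(1)}$. If $K=a\log n$, the ball may contain a fraction of the network close to $e^{-1/a}$.

The proof is in Appendix A. It uses no tree approximation, since the infection subgraph may be dense and full of short cycles. Instead we fix a rival $v$ and show that the infection can always *escape* from it. Starting at $s$, it gains one unit of distance from $v$ in every time slot, until the ball around $v$ becomes large. This gives, for all $v\ne s$ at once,
$$\mathcal I_t\subseteq B_r(v)\ \text{ and }\ |B_r(v)|\le M\quad\Longrightarrow\quad r\ge \mathrm{dist}(v,s)+t. \tag{2}$$
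So every small ball that covers the snapshot contains all of $B_t(s)$.

**Remark 1.** The proof uses only two properties of the snapshot: it lies in $B_t(s)$, and it contains every node within $t$ strong shortcuts of $s$. An adversary may therefore control all other transmissions.

**Remark 2.** The exponential form of the error cannot be improved. Let $g_0$ be a perfect matching with infection probability one, let the other edges have probability $q$, and let $K\le n/2$. With probability at least $e^{-4K}$, no live edge leaves the matched pair containing $s$. Both of its nodes then produce the same snapshot at every $t\ge1$, so every algorithm errs with probability at least $e^{-4K}/2$.

**Remark 3.** Let $g_0$ be empty, $q$ constant and $\mu>3\log n$, as in [2]. W.h.p. all degrees are at most $3\mu$. For fixed $\delta>0$ and $t\le(1-\delta)\log n/\log\mu$, every ball of radius $t$ then has at most $n^{1-\delta+o(1)}\le M$ nodes. By (2), $r(v)>t$ for all $v\neq s$, so $s$ is the only Jordan infection center. Thus the constant $\frac23$ in [2] can be replaced by $1$.

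### B. Main Result 2 (The Impossibility Result)

**Theorem 2.** *Fix $\epsilon\in(0,1)$, and assume that $K\to\infty$ and $\mu\le n^{\epsilon/8}$. For every algorithm, even one that knows $p$, $q$ and $t$, there are a base graph and infection probabilities such that w.h.p. both of the following hold at time $t=1$.*

- $|B_t(s)|\le n^{1-(1-\epsilon)/K}$.
- *The algorithm does not return $s$.*

So $n^{1-1/K}$ is the sharp threshold for guarantees of the form (1). The reason is that the source leaves about $K$ witnesses at random places. A ball containing a fraction $x$ of the nodes covers all of them with probability about $x^K$, so rivals appear when $nx^K>1$. Appendix B builds a network in which nothing else separates these rivals from the source. The construction uses base edges of infection probability zero, which Theorem 1 allows.

### C. Main Result 3 (A Threshold at the Typical Distance)

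Theorem 2 concerns the worst base graph. The next result applies to each base graph separately. Define the *typical distance* $T$ of $g$ as the least integer such that at least $n^2/2$ ordered pairs of nodes are within distance $T$.

**Theorem 3.** *Let $g_0$ be any graph, and assume the following.*

- $K\ge100\log n$.
- *Every edge has $q_e\ge q$, and $\log(1/q)=o(\log K)$.*

*Then w.h.p. SB returns $s$ at every time $t\le T-5$, and $\mathcal I_t=\mathcal V$ at every time $t\ge(1+o(1))T+9$. In the latter range, every algorithm succeeds with probability $o(1)$.*

The second assumption allows any constant $q$. The two times have ratio $1+o(1)$ whenever $T\to\infty$, for example when all degrees are $n^{o(1)}$.

The proof is in Appendix C. The difficulty is that the short paths of $g$ may share a few bottleneck edges, which can be dead. We show that either the short paths are spread out, and many survive, or they concentrate on a hub, which then spreads the infection just as fast.

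### D. Main Result 4 (Two-Hop Localization with Very Few Shortcuts)

By Remark 2, exact localization w.h.p. needs $\omega(n)$ shortcuts in general. Far fewer suffice to reach the vicinity of the source.

**Theorem 4.** *For all fixed $\delta\in(0,1)$ and $q\in(0,1]$ there are constants $K_1,c>0$ with the following property. Assume that*

- *$g_0$ has minimum degree at least $d$, and every edge has $q_e\ge q$;*
- *$\mu\le1$ and $\mu d\ge K_1$.*

*With probability at least $1-e^{-c\mu d}-o(1)$, capped SB returns a node within two hops of $s$ at every time $t$ such that $|B_{t+3}(s)|\le n^{1-\delta}$.*

There are about $\mu n/2$ shortcuts, so $\omega(n/d)$ of them give success w.h.p. Most nodes may then have no shortcut at all. In the proof (Appendix D), the infection escapes by alternating base edges and shortcuts.

**Remark 4.** The order $n/d$ is optimal. Replace each node of a 10-cycle by a clique of size $d$, and join consecutive cliques completely. Let $g_0$ consist of disjoint copies of this graph, with infection probability one and $10d\le n^{1-\delta}$. With probability at least $e^{-20\mu d}$, no shortcut touches the component of $s$. At time 5 the snapshot is then this whole component, and each node is within two hops of only half of it. So every algorithm misses by more than two hops with probability at least $e^{-20\mu d}/2$.

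## IV. Performance Comparison

Our comparison with SFT is analytical, and we report no simulations. SFT always returns a Jordan infection center, that is, a node of minimum eccentricity in the subgraph induced by $\mathcal I$. This rule is asymptotically optimal on the ER graph by Remark 3, but hubs can defeat it.

**Theorem 5.** *Fix $q\in(0,1]$ and a positive multiple $h$ of 4. Let $g_0$ be the complete $b$-ary tree of depth $h$, with $b\to\infty$ and infection probability one on its edges. Let $K=100\log n$. Then w.h.p. $T=2h$, and at every time $\frac34T\le t<T$, SB returns $s$ while $s$ is not a Jordan infection center.*

The proof is in Appendix E.

## V. Conclusions

A few random shortcuts make the source of a cascade identifiable on every network, by a simple rule with no parameters. We found the sharp worst-case volume threshold, the time threshold on each network, and the optimal order of the number of shortcuts. Our results do not determine the time threshold when $K$ is bounded or when $q$ is polynomially small in $K$. They also do not cover diffusions in continuous time.

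## Appendix A: Proof of Theorem 1

The binomial estimates (F1)–(F4) are listed in Appendix F. Put
$$m=\lceil 8/\epsilon\rceil,\qquad x=M/n,\qquad L=\log(1/x)=\frac{(1+\epsilon)\log n}{K}.$$
Choose $\eta\in(0,1/4)$, depending only on $\epsilon$, such that
$$3\eta+\frac4\epsilon\Big(2\eta+3\eta\log\frac1\eta\Big)\le\frac\epsilon4. \tag{3}$$
We take $K_0\ge m/\eta$ and $n$ sufficiently large in terms of $\epsilon$.

### A. A Core of the Strong Shortcuts

The first lemma is a standard peeling argument, as in [20].

**Lemma 1.** *Let $\sigma=e^{-\eta^2K/100}$. With probability at least $1-4\sigma-2/n$, there is a set $\mathcal C\ni s$ such that every node of $\mathcal C$ has at most $(1+\eta)K$ strong shortcuts, of which at least $(1-\eta)K$ lead into $\mathcal C$.*

*Proof.* Delete the set $D$ of nodes with more than $(1+\eta)K$ strong shortcuts. Then repeatedly delete the lowest-numbered node that has fewer than $(1-\eta)K$ strong shortcuts to the remaining nodes. Let $\mathcal C$ be what remains, and put $a=\lceil\sigma n\rceil$.

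By (F3) and Markov's inequality, $\Pr(|D|>a)\le e^{-\eta^2K/3}/\sigma\le\sigma$.

Suppose that $|D|\le a$ and that at least $a$ further nodes are deleted. Let $W$ be the first $a$ of them. Then at most $(1-\eta)Ka$ strong shortcuts join $W$ to $\mathcal V\setminus(D\cup W)$. For fixed sets $D$ and $W$, this count is binomial with mean between $(1-\eta/2)Ka$ and $Ka$. There are at most $(e/\sigma)^{2a}$ choices of the two sets. By (F2), the supposition has probability at most
$$(e/\sigma)^{2a}e^{-\eta^2Ka/8}\le\sigma .$$
So with probability at least $1-2\sigma$, at most $2a$ nodes are deleted. The lemma follows because $s$ is uniform and independent of $\mathcal C$. ∎

### B. Escaping from Small Balls

For a node $v$ and a set $U\not\ni v$, let $S(v,U)$ be the largest ball centered at $v$ *in the graph $g-U$* that has at most $M$ nodes. Put
$$O(v,U)=\mathcal V\setminus(U\cup S(v,U)).$$
These sets do not depend on the pairs that meet $U$. Call $(v,U)$ a *test pair* if $v\notin U$ and either $U=\{s\}$ or $|U|=m$.

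**Lemma 2.** *With probability at least $1-e^{-cK}-o(1)$, there is a set $\mathcal C\ni s$ with the following property. For every test pair $(v,U)$ with $U\subseteq\mathcal C$, at least $m$ nodes of $\mathcal C\cap O(v,U)$ are joined to $U$ by strong shortcuts.*

*Proof.* Given $s$, for each $k\in\{1,m\}$ there are at most $n^{(1+\epsilon/8)k}$ test pairs with $|U|=k$. A union bound therefore excludes, w.h.p., any event that has probability $O(n^{-(1+\epsilon/4)k})$ for each test pair.

Fix a test pair and condition on $g-U$. Let $X$ and $Y$ count the strong shortcuts from $U$ to $S(v,U)$ and to $O(v,U)$, respectively. They are independent binomial variables. Since $K\le n$,
$$\mathbb EX\le kKx,\qquad \mathbb EY\ge k\big(K(1-x)-m\big). \tag{4}$$

**Case 1: $K\ge(4/\epsilon)\log n$.** Take $\mathcal C=\mathcal V$. Here $L\le\epsilon/2$, so
$$K(1-x)\ge KL(1-L/2)\ge(1+\epsilon/2)\log n .$$
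If the property fails for $(v,U)$, then $Y\le m^2$. By (4) and (F1) with $z=\epsilon/8$,
$$\Pr(Y\le m^2)\le z^{-m^2}e^{-(1-z)\mathbb EY}=O\big(n^{-(1+\epsilon/4)k}\big).$$

**Case 2: $K<(4/\epsilon)\log n$.** Here $L\ge\epsilon/4$. Take $\mathcal C$ from Lemma 1, and note that $4\sigma\le e^{-cK}$ for $c=\eta^2/200$.

Suppose that the property fails for some $U\subseteq\mathcal C$. Each node of $U$ then has at most $2\eta K$ strong shortcuts leaving $\mathcal C$, at most $m$ into $\mathcal C\cap O(v,U)$, and at most $m$ inside $U$. Since $m\le\eta K$,
$$X\ge(1-3\eta)Kk\quad\text{and}\quad Y\le3\eta Kk. \tag{5}$$

Event (5) does not mention $\mathcal C$, so we can bound its probability for every test pair. By (4) and (F1),
$$\mathbb E[x^{-X}]\,\mathbb E[\eta^{Y}]\le\exp\Big(kK(1-x)-(1-\eta)k\big(K(1-x)-m\big)\Big)\le e^{2\eta Kk}.$$
By Markov's inequality and (3), event (5) has probability at most
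$$\exp\Big(-kK\Big[(1-3\eta)L-2\eta-3\eta\log\frac1\eta\Big]\Big)\le e^{-(1-\epsilon/4)kKL}\le n^{-(1+\epsilon/2)k}.$$
The union bound completes both cases. ∎

### C. Locating the Source

**Lemma 3.** *On the event of Lemma 2, implication (2) holds for all $v\ne s$ and all $r,t\ge0$.*

*Proof.* Assume the left side of (2), and put $j_0=\mathrm{dist}(v,s)$. Then $1\le j_0\le r$. For $0\le i\le r-j_0+1$, we construct nonempty sets $U_i\subseteq\mathcal C\cap\mathcal I_i$ whose nodes are all at distance exactly $j_0+i$ from $v$. We start from $U_0=\{s\}$, and all later sets have size $m$.

Suppose that $U_i$ is given and $j=j_0+i\le r$. A shortest path from $v$ to a node of $B_j(v)\setminus U_i$ avoids $U_i$, because all its earlier nodes are at distance less than $j$. So $B_j(v)\setminus U_i$ is the ball of radius $j$ around $v$ in $g-U_i$. It has at most $M$ nodes, and hence lies in $S(v,U_i)$.

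Lemma 2 now gives $m$ nodes of $\mathcal C\setminus B_j(v)$ that are joined to $U_i$ by strong shortcuts. They are at distance $j+1$ from $v$ and are infected by time $i+1$. Let them form $U_{i+1}$.

The last set is infected by time $r-j_0+1$ and lies outside $B_r(v)\supseteq\mathcal I_t$. Hence $t\le r-j_0$. ∎

To finish the proof of Theorem 1, let $t$ satisfy (1). Then $r(s)\le t$ and $\mathrm{vol}(s)\le M$. Suppose that $v\ne s$ has $\mathrm{vol}(v)\le\mathrm{vol}(s)$. Lemma 3 gives $r(v)\ge\mathrm{dist}(v,s)+r(s)$, so $B_{r(v)}(v)\supseteq B_{r(s)}(s)$. Therefore $\mathrm{vol}(v)=\mathrm{vol}(s)$ and $r(v)>r(s)$, and SB prefers $s$ to $v$. ∎

## Appendix B: Proof of Theorem 2

We use a random base graph that is independent of $R$. Averaging then gives a fixed base graph for each algorithm.

**Construction.** Put
$$b=\lceil n^{1-\epsilon/2}\rceil,\qquad \pi=n^{-(1-3\epsilon/4)/K}=n^{-o(1)}.$$
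Partition $\mathcal V$ into groups of sizes between $b$ and $2b$. Each group is a clique of $g_0$ with infection probability one. Each pair from different groups is a base edge independently with probability $(\pi-p)/(1-p)$. An edge between groups has infection probability $q$ if it is a shortcut, and zero otherwise.

A pair from different groups is then an edge of $g$ with probability $\pi$, and a live edge with probability $K/n$. Given $g$, the edges between groups are live independently with probability $\rho=K/(\pi n)$.

**The volume.** Let $\deg'(v)$ count the neighbors of $v$ outside its group. By (F4), w.h.p. every $\deg'(v)$ is within $\sqrt{n\log n}$ of its mean. Hence $|B_1(s)|\le\pi n+2b+\sqrt{n\log n}$. On the other hand,
$$n^{1-(1-\epsilon)/K}-\pi n=\pi n\big(n^{\epsilon/(4K)}-1\big)\ge\frac{\epsilon\pi n\log n}{4K}\ge n^{1-\epsilon/8-o(1)}.$$
This exceeds $2b+\sqrt{n\log n}$, which proves the first claim.

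**The posterior.** The snapshot consists of the group $Q$ of the source and the set $F$ of its live neighbors outside $Q$. Reveal $Q$ to the algorithm. For $v\in Q$,
$$\Pr(F\mid g,\ s=v)=\mathbf 1\{v\text{ is adjacent to all of }F\}\;\rho^{|F|}(1-\rho)^{\deg'(v)-|F|}.$$
We have $\rho\sqrt{n\log n}\to0$. So w.h.p. the posterior is uniform, up to a factor $1+o(1)$, on the set $Z$ of nodes of $Q$ that are adjacent to all of $F$.

Given $s$ and $F$, the variable $|Z|-1$ is binomial with $|Q|-1$ trials and success probability $\pi^{|F|}$. Since $K\to\infty$, w.h.p. $|F|\le(1+\epsilon/8)K$. The mean is then at least
$$(b-1)\,n^{-(1-5\epsilon/8)}\ge n^{\epsilon/8}/2 .$$
Thus $|Z|\to\infty$ in probability, and every algorithm succeeds with probability $o(1)$. ∎

## Appendix C: Proof of Theorem 3

### A. Expansion of the Strong Shortcuts

**Lemma 4.** *If $K\ge100\log n$, then w.h.p. the graph of strong shortcuts has the following properties.*

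*(a) Any two disjoint sets $S,W$ with $|S||W|\ge2n^2/K$ are joined by an edge.*

*(b) For every $\Lambda\ge1$ and every set $S$ with $|S|\ge n/\Lambda$, all but at most $32n/K$ nodes are within distance $j(\Lambda)=2+\lceil\log\Lambda/\log(K/8)\rceil$ of $S$.*

*Proof.* Property (a) fails with probability at most $3^ne^{-2n}$.

A set of size $a\le n/K$ has a binomial number of outside neighbors, with mean at least $\frac n2(1-e^{-aK/n})\ge aK/4$. By (F2), this number is below $aK/8$ with probability at most $e^{-aK/32}\le n^{-3a}$. So w.h.p. every such set has at least $aK/8$ neighbors.

Starting from $S$, we therefore reach more than $n/K$ nodes in $j(\Lambda)-2$ steps. Any $\lfloor n/K\rfloor$ of them have at least $n/16$ neighbors. By (a), one more step leaves at most $32n/K$ nodes unreached. ∎

In particular, $T$ is finite w.h.p.

### B. Short Paths That Survive

**Lemma 5.** *Let $g$ be any graph on $n$ nodes with typical distance $1\le T<\infty$, and let $\lambda\ge2$. Keep each edge independently with probability $q$. With probability at least $1-16/\lambda$, at least $n^2(q/\lambda)^{9T}$ ordered pairs are within distance $T$ in the kept graph.*

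*Proof.* Fix a shortest path for each ordered pair at distance at most $T$. There are between $n^2/2$ and $n^2$ such paths. Put $H=(T+1)\lambda q^{-2T}$.

**Case 1: every node lies on at most $n^2/H$ of the paths.** Let $X$ count the paths whose edges are all kept. Then $\mathbb EX\ge q^Tn^2/2$. Paths with no common node survive independently, so
$$\mathrm{Var}\,X\le n^2(T+1)\,n^2/H=n^4q^{2T}/\lambda .$$
By Chebyshev's inequality, $X\ge q^Tn^2/4$ with probability at least $1-16/\lambda$.

**Case 2: some node $z$ lies on more than $n^2/H$ of the paths.** Each of these paths has an end within distance $h=\lfloor T/2\rfloor$ of $z$. Hence $|B_h(z)|\ge n/(2H)$.

Take a BFS tree of $B_h(z)$. Let $N(w)$ be the number of descendants of $w$, including $w$. Put $\theta=q/\lambda$, and choose $z'$ to maximize $N(w)\theta^{-\mathrm{depth}(w)}$. Write $N=N(z')$, and let $|w|$ be the depth of a descendant $w$ below $z'$. By maximality,
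$$N\ge\theta^h\frac n{2H},\qquad N(w)\le\theta^{|w|}N .$$

We use the weighted second moment method for trees [21]. Let $Y$ be the sum of $q^{-|u|}$ over the descendants $u$ of $z'$ whose tree path to $z'$ is kept. Then $\mathbb EY=N$. Grouping pairs of descendants by their last common ancestor $w$ gives
$$\mathbb EY^2\le\sum_{i\ge0}q^{-i}\sum_{|w|=i}N(w)^2\le N^2\sum_{i\ge0}(\theta/q)^i=N^2+\frac{N^2}{\lambda-1}.$$
So $Y\ge N/2$ with probability at least $1-8/\lambda$. In that case at least $q^hN/2$ nodes are within $h$ kept edges of $z'$. They give at least $n^2(q\theta)^{2h}/(16H^2)$ ordered pairs within distance $T$. Finally,
$$16H^2(q\theta)^{-2h}\le16(T+1)^2\lambda^{T+2}q^{-6T}\le(\lambda/q)^{9T}. \qquad∎$$

### C. The Two Sides of the Threshold

We work on the event of Lemma 4.

**Success.** Assume $T\ge5$, and let $A$ be the set of nodes $a$ with $|B_{T-5}(a)|>n/2$. Suppose that $|A|\ge8n/K$. By Lemma 4(b), all but $32n/K$ nodes are within three hops of $A$. By Lemma 4(a), $|B_{T-4}(a)|\ge n-4n/K$ for every $a\in A$. So a fraction $1-o(1)$ of all pairs are within distance $T-1$, contrary to the definition of $T$.

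Thus $|A|<8n/K$, and w.h.p. $|B_{T-5}(s)|\le n/2$. Theorem 1 with $\epsilon=1/2$ applies, because $M\ge e^{-0.015}n>n/2$.

**Saturation.** Let $g^*$ be the graph of all strong edges of $g$. These edges are all live. Given $g$, the graph $g^*$ keeps each edge independently with probability $q$. Put
$$\lambda=\log K,\qquad \Lambda=2(\lambda/q)^{9T},\qquad \gamma=\frac{9\log(\lambda/q)}{\log(K/8)}=o(1).$$
Then $j:=j(\Lambda)\le\gamma T+4$.

By Lemma 5, w.h.p. at least $2n^2/\Lambda$ ordered pairs are within distance $T$ in $g^*$. So at least $n/\Lambda$ nodes have a radius-$T$ ball in $g^*$ with at least $n/\Lambda$ nodes. By Lemma 4(b), w.h.p. $s$ is within $j$ strong shortcuts of one of them. Applying Lemma 4(b) to that node's ball, we find that the ball $B^*$ of radius $T+2j$ around $s$ in $g^*$ has at least $n/2$ nodes.

For $y\ne s$, let $S_y$ be the smallest ball around $s$ in $g^*-y$ with at least $n/2$ nodes, if there is one. It is independent of the pairs at $y$. So with probability at least $1-ne^{-K/2}$, every $y$ for which $S_y$ exists has a strong shortcut to $S_y$.

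If $y\notin B^*$, then $B^*$ is also a ball of $g^*-y$, and so it contains $S_y$. Hence all nodes are infected by time $T+2j+1\le(1+2\gamma)T+9$.

When $\mathcal I=\mathcal V$, the snapshot adds nothing to $g$. Since $s$ is independent of $g$, a guess based on $g$ alone is correct with probability $1/n$. So every algorithm succeeds with probability at most $1/n+o(1)$. ∎

## Appendix D: Proof of Theorem 4

Put $M=n^{1-\delta}$, $k=\lceil6/\delta\rceil$ and $D=7k+1$. We may assume that $\mu d\le n^{\delta/2}$, since lowering $d$ to $\lfloor n^{\delta/2}/\mu\rfloor$ changes the claimed probability by $o(1)$. For each node $w$, fix a set $\Gamma(w)$ of $d$ base neighbors.

Call a shortcut *proper* if it is not a base edge. A *relay* from $w$ to $w'$ is a live path $w,y,w'$ in which $y\in\Gamma(w)$ and $yw'$ is a proper shortcut. Every node has *rank* at least 0. A node has rank at least $i+1$ if it has $7k$ relays, with distinct shortcuts, to nodes of rank at least $i$.

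### A. The Source Has Many Relays

**Lemma 6.** *With probability at least $1-e^{-c\mu d}$, the source has rank at least $i$ for every $i$ such that $|B_{2i+2}(s)|\le n/2$.*

*Proof.* Choose $D$ disjoint blocks of size $\lfloor d/D\rfloor$ in each $\Gamma(w)$. We grow a tree from $s$ in BFS order. Let $W$ be the union of the sets $\{w\}\cup\Gamma(w)$ over the tree nodes found so far. A node is *fresh* if it is outside $W$ and has no base neighbor in $W$.

To process $w$, make one trial for each of its blocks in turn. The trial looks for a node $y$ in the block such that $wy$ is strong and $y$ has a strong shortcut to a currently fresh node $w'$. If it succeeds, one such $w'$ becomes a child of $w$, and $W$ is updated. The path $w,y,w'$ is then a relay.

No pair is examined twice. Indeed, the sets $\{w\}\cup\Gamma(w)$ of tree nodes are disjoint, each $y$ is used in one trial only, and a fresh node has never played the role of $y$.

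While at least $n/2$ nodes are fresh, each $y$ works independently with probability at least $q(1-e^{-q\mu/2})\ge q^2\mu/4$. So a trial fails with conditional probability at most $\beta=e^{-c\mu d}$, where $c=q^2/(8D)$. Here we choose $K_1\ge D$ so large that $\beta\le1/(2D^2)$.

Once fewer than $n/2$ nodes are fresh, declare all later trials successful, with fictitious children. The resulting tree stochastically dominates the root cluster of percolation with parameter $1-\beta$ on the $D$-ary tree.

Let $f_i$ be the probability that this cluster has no complete $(D-1)$-ary subtree of depth $i$ at its root. As in [22], we have $f_0=0$ and
$$f_{i+1}\le\binom D2(\beta+f_i)^2 .$$
By induction, $f_i\le\beta$ for all $i$. So with probability at least $1-\beta$, such subtrees exist for all depths.

During the trials that create nodes of depth at most $i$, every node that is not fresh lies in $B_{2i+2}(s)$. If this ball has at most $n/2$ nodes, none of these trials is fictitious. ∎

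### B. Few Shortcuts Can Be Bypassed

**Lemma 7.** *W.h.p. the following holds for all nodes $v,w$ and all $j\ge0$. Suppose that $|B_{j+2}(v)|\le M$ and $\mathrm{dist}(v,\Gamma(w))\ge j$. Then among any $7k$ distinct proper shortcuts $yw'$ with $y\in\Gamma(w)$, there is one with*
$$\mathrm{dist}(v,w')\ge j+1\quad\text{and}\quad\mathrm{dist}(v,\Gamma(w'))\ge j+2 .$$

*Proof.* Fix $v$ and $w$. For a graph $f$, let $S(f)$ be its largest ball around $v$ with at most $M$ nodes. Let $J$ be a list of $k$ distinct non-base pairs $y_iw_i$ with $y_i\in\Gamma(w)$. The graph $g-J$ does not depend on the pairs in $J$, so
$$\Pr\big(J\subseteq R,\ \text{all }w_i\in S(g-J)\big)=\Big(\frac p{1-p}\Big)^k\Pr\big(J\cap R=\emptyset,\ \text{all }w_i\in S(g)\big).$$
For each $g$, at most $(dM)^k$ lists have all $w_i\in S(g)$. Summing over $J$ therefore gives at most $(2pdM)^k\le2^kn^{-3}$. By a union bound, w.h.p. there are no $v$, $w$ and $J\subseteq R$ with all $w_i\in S(g-J)$. Assume this.

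Call a shortcut $yw'$ *bypassed* if some path of length at most $j+2$ from $v$ to $w'$ avoids it. Suppose that all $7k$ given shortcuts are bypassed, and fix a bypass for each. Since $\mathrm{dist}(v,\Gamma(w))\ge j$, only the edges in positions $j$, $j+1$ and $j+2$ of a bypass can touch $\Gamma(w)$. So each bypass uses at most three of the given shortcuts.

Join two of the shortcuts if one lies on the bypass of the other. Every subgraph of this conflict graph has average degree at most 6, so it is 7-colorable and has an independent set $J$ of size $k$. The bypasses of the members of $J$ lie in $g-J$. The ball of radius $j+2$ around $v$ in $g-J$ has at most $M$ nodes. Hence all $w_i$ lie in $S(g-J)$, a contradiction.

So some $yw'$ is not bypassed. Every path of length at most $j+2$ from $v$ to $w'$ then ends with this edge, which gives $\mathrm{dist}(v,w')\ge j+1$.

Suppose that some $y'\in\Gamma(w')$ had $\mathrm{dist}(v,y')\le j+1$. A shortest path from $v$ to $y'$ would avoid $w'$. Appending the base edge $y'w'$ would give a bypass, which is impossible. ∎

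### C. Locating the Source

Assume the events of Lemmas 6 and 7, and let $|B_{t+3}(s)|\le M$. For large $n$ we have $M\le n/2$, so $s$ has rank at least $\lceil t/2\rceil$. The source is also a candidate in Algorithm 2. So the output $v$ satisfies $r:=r(v)\le t$ and $|B_{r+2}(v)|\le M$.

Suppose that $\mathrm{dist}(v,s)\ge3$. For $0\le i\le\lfloor r/2\rfloor$, we find a node $w_i\in\mathcal I_{2i}$ of rank at least $\lceil t/2\rceil-i$ such that
$$\mathrm{dist}(v,w_i)\ge2i+1,\qquad\mathrm{dist}(v,\Gamma(w_i))\ge2i+2 .$$
Take $w_0=s$. If $2i+2\le r$, then Lemma 7 with $j=2i+2$, applied to the relays of $w_i$, gives $w_{i+1}$.

Now let $i=\lfloor r/2\rfloor$. If $r$ is even, $w_i$ is infected by time $r$ and lies outside $B_r(v)$. If $r$ is odd, $w_i$ has rank at least 1. The middle node of one of its relays is then infected by time $r$ and lies outside $B_r(v)$. Both cases contradict $\mathcal I_t\subseteq B_r(v)$. ∎

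## Appendix E: Proof of Theorem 5

**Ball sizes.** The adjacency matrix of the tree is $P+P^\top$, where $P$ is the parent-to-child matrix and $\|P\|=\sqrt b$. So the edge probabilities of $g$ are bounded entrywise by a nonnegative matrix of norm at most $2\sqrt b+\mu$. Counting paths from the uniform source gives, for $r\le2h-1$,
$$\mathbb E|B_r(s)|\le\sum_{i=0}^r(2\sqrt b+\mu)^i=O(b^{r/2}).$$
Since $n\ge b^h$, w.h.p. only a fraction $o(1)$ of all pairs are within distance $2h-1$. All pairs are within distance $2h$, so $T=2h$. By Markov's inequality, w.h.p.
$$|B_r(s)|\le b^{r/2+1/4}\quad\text{for all }r\le2h-1. \tag{6}$$
In particular $|B_{2h-1}(s)|\le n/2$, so SB succeeds for all $t<T$ by Theorem 1.

**The eccentricity of the source.** Let $3h/2\le t\le2h-1$. W.h.p. $s$ is a leaf. All $b^{3h/4}$ leaves below its ancestor $3h/4$ levels up are infected. By (6), $B_{3h/2-1}(s)$ has fewer nodes than this. So $s$ has eccentricity at least $3h/2$ in the infection subgraph.

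**The eccentricity of the root.** The root is infected by time $h$, so all nodes of depth at most $t-h$ are infected. Put $i=2(t-h)+1\le t$, and let $u\in\mathcal I_i$. By time $t$, the node $u$ has infected all its ancestors of depth at least $h-(t-i)=t-h+1$. So the whole tree path from $u$ to the root is infected.

Every node of $\mathcal I_t$ is within $t-i$ hops of $\mathcal I_i$ in the infection subgraph. The root therefore has eccentricity at most
$$h+t-i=3h-t-1<3h/2 ,$$
and $s$ is not a Jordan infection center. ∎

## Appendix F: Necessary Inequalities

Let $Z$ be a binomial variable with mean $\nu$. We use the following standard bounds [23].

- **(F1)** $\mathbb E[z^Z]\le e^{(z-1)\nu}$ for all $z>0$.
- **(F2)** $\Pr(Z\le\nu-a)\le e^{-a^2/(2\nu)}$ for all $a\ge0$.
- **(F3)** $\Pr(Z\ge(1+\eta)\nu')\le e^{-\eta^2\nu'/(2+\eta)}$ for all $\eta>0$ and $\nu'\ge\nu$.
- **(F4)** If $Z$ has at most $n$ trials, then $\Pr(|Z-\nu|\ge\sqrt{n\log n})\le2n^{-2}$.
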